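\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On the Variance of Timely Deliveries in Real-time Wireless Networks: A Short Analysis of the MDVF Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies an access point that sends periodic packets with a common deadline over independent unreliable links of different qualities. To keep such flows credible to their users, Guo and Hou posed the problem of minimizing the total variance of timely deliveries, subject to a prescribed mean and a prescribed share of the variance for each flow. Assuming that the prescribed means exhaust the capacity of the network but not that of any proper subset of clients, they showed that their Minimum-Drift-and-Variance-First (MDVF) policy with parameter $\epsilon$ meets the constraints and comes within $O(1/\epsilon)$ of the optimum.

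We give a short proof of this result, under the same assumptions and with no error term. Applying the law of total variance to the work left unfinished at a deadline shows that the prescribed means already determine the total variance. Hence, every feasible policy is optimal. One drift inequality then shows that the MDVF policy is feasible for every $\epsilon\geq 0$.
\end{abstract}

\section{Introduction}

A user who tracks a remote source over a wireless link needs enough recent samples at all times. A good long-term delivery rate does not ensure this, because deliveries fluctuate around their average. Guo and Hou \cite{guo2019} measured the resulting damage by the \emph{loss-of-credibility} (LoC), a convex penalty on the shortage of timely deliveries in a sliding window. A Gaussian approximation of the LoC led them to a scheduling problem with constraints on both means and variances, whose objective is the variance $\sigma_{TOT}^2$ of a weighted total of all deliveries.

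Their main result concerns an index rule with a parameter $\epsilon>0$, the MDVF policy. It assumes \emph{resource pooling}: the target means meet the capacity constraint of the whole network with equality, and that of every nonempty proper subset of clients with slack. The result has three parts \cite[Theorem 2, Corollary 1, and Theorem 3]{guo2019}. The centered deficits of the clients are positive recurrent. Both sets of constraints are satisfied. Finally, $\sigma_{TOT}^2$ exceeds a lower bound by at most $\beta/\epsilon$, where $\beta$ is a constant.

The proof in \cite{guo2019} treats $\sigma_{TOT}^2$ as a cost to be traded against stability. It adds a penalty to a Lyapunov drift, and shows by backward induction and an exchange argument that MDVF minimizes the resulting bound. It then compares MDVF with two other policies: a largest-debt-first policy, and an optimal stationary randomized policy whose existence comes from the general theory of network optimization \cite{neely2010}.

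We show that there is no such trade-off. The work left unfinished at a deadline is the same under all work-conserving policies. Its variance splits into two terms, one of which is the objective, while the other is an affine function of the delivery probabilities. The objective is therefore constant on the feasible set. This removes the penalty, the induction, the exchange argument, and both comparison policies.

Only feasibility remains, and we obtain it from one drift inequality applied directly to MDVF. Under resource pooling, we recover all three parts of the result for every $\epsilon\geq0$, with $\beta/\epsilon$ replaced by zero. Positive recurrence is meant in the Foster--Lyapunov sense of a finite mean return time to a bounded set, for a reason explained in Section~\ref{section:policy}. Beyond elementary probability, we use only the strong law and the central limit theorem for martingales with bounded increments. As in \cite{guo2019}, optimality refers to the variance problem. We make no claim about how well that problem approximates LoC minimization.

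The paper proceeds as follows. Section~\ref{section:model} sets up the model. Section~\ref{section:formulation} states the problem and computes its objective. Section~\ref{section:policy} recalls the MDVF policy, and Section~\ref{section:performance} analyzes it. Section~\ref{section:example} works out an example. Section~\ref{section:related} discusses earlier work and the origins of our tools, and Section~\ref{section:conclusion} concludes.

\section{System Model}\label{section:model}

We use the model of \cite{hou2009,guo2019}. An access point (AP) serves the clients $[N]:=\{1,\dots,N\}$. Time is divided into \emph{intervals} of $\tau$ slots. Each client has one new packet at the start of each interval, and that packet expires when the interval ends. In a slot, the AP either idles or transmits one undelivered packet. A transmission to client $i$ succeeds with probability $p_i\in(0,1]$, independently of all others, and the AP learns the outcome at once.

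A \emph{policy} may use all past outcomes and an independent random seed. It is \emph{work-conserving} if it never idles while a packet is waiting. It \emph{gives priority} to $S\subseteq[N]$ in an interval if it serves a client in $S$ whenever one of them is waiting. Let $\mathcal F_t$ be generated by the seed and the outcomes in the first $t$ intervals. We write $E_t$ and $\Var_t$ for expectation and variance given $\mathcal F_t$.

Let $Z_i(t)\in\{0,1\}$ indicate a delivery to client $i$ in interval $t$, and put
\[
X_i(t):=\sum_{s=1}^t Z_i(s),\qquad W(t):=\sum_{i=1}^N\frac{Z_i(t)}{p_i}.
\]

Following \cite{hou2009}, we generate the channel from independent geometric random variables. The packet of client $i$ in interval $t$ is delivered on its $G_i(t)$-th transmission, if it receives that many. The variable $G_i(t)\in\{1,2,\dots\}$ is not revealed to the AP in advance. It has mean $1/p_i$ and variance
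\[
v_i:=(1-p_i)/p_i^2 .
\]
We omit the argument $t$ when the interval is clear. Define
\[
G_S:=\sum_{i\in S}G_i,\qquad I_S:=E[(\tau-G_S)^+],
\]
\[
\mu:=\tau-I_{[N]},\qquad Q:=(G_{[N]}-\tau)^+.
\]
Thus $I_S$ is the expected idle time when only $S$ is served, and $Q$ is the work that does not fit into the interval.

We need two standard facts \cite{brown1971,hall1980}. Let $A(1),A(2),\dots$ be uniformly bounded, with $A(t)$ measurable with respect to $\mathcal F_t$, and let $M(t):=\sum_{s\leq t}(A(s)-E_{s-1}[A(s)])$.
\begin{itemize}
\item \emph{Strong law:} $M(t)/t\to0$ almost surely. In other words, we may replace $E_{t-1}[A(t)]$ by $A(t)$ in a long-term time average.
\item \emph{Central limit theorem:} if $\frac1t\sum_{s\leq t}\Var_{s-1}(A(s))$ tends to a constant $\sigma^2\geq0$ almost surely, then $M(t)/\sqrt t$ converges in distribution to a Gaussian with mean $0$ and variance $\sigma^2$.
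\end{itemize}

\section{The Optimization Problem and Its Objective}\label{section:formulation}

In this section, we recall the problem of \cite{guo2019} and show that its objective takes only one value on the feasible set.

Let $\bar X_i$ be the almost sure limit of $X_i(t)/t$, and let $\sigma_i^2$ be the variance of the Gaussian limit in distribution of $(X_i(t)-t\bar X_i)/\sqrt t$, whenever these limits exist. The problem is to find a policy that solves
\begin{align}
\text{Min}\quad&\sigma_{TOT}^2:=\lim_{\mathbb T\to\infty}\frac1{\mathbb T}\sum_{t=1}^{\mathbb T}W(t)^2-\mu^2\label{eq:objective}\\
\text{s.t.}\quad&\bar X_i=\bar X_i^*,\quad\forall i\in[N],\label{eq:mean}\\
&\sigma_i=\frac{\sigma_{TOT}}{N}\,p_i,\quad\forall i\in[N].\label{eq:variance}
\end{align}
In \cite{guo2019}, the targets are $\bar X_i^*=q_i+\frac{p_i}{N}(\mu-\sum_j q_j/p_j)$, where $q_i$ is the delivery rate requested by client $i$. We use only the fact that they satisfy
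\begin{equation}
\sum_{i=1}^N\frac{\bar X_i^*}{p_i}=\mu,\label{eq:total}
\end{equation}
and the assumption, also made in \cite{guo2019}, that for some $\delta>0$,
\begin{equation}
\sum_{i\in S}\frac{\bar X_i^*}{p_i}\leq\tau-I_S-\delta,\quad\forall\,\emptyset\neq S\subsetneq[N].\label{eq:slack}
\end{equation}
Together, (\ref{eq:total}) and (\ref{eq:slack}) form the resource pooling condition.

We first look at a single interval $t$. Let $U_i$ be the number of transmissions to client $i$ in this interval. The \emph{unfinished work} of client $i$ is $R_i:=G_i-U_i$, and the total is $R:=\sum_iR_i$.

\begin{lemma}\label{lemma:interval}
Under any policy,
\begin{align}
E_{t-1}[Z_i]/p_i&=E_{t-1}[U_i],\label{eq:first}\\
\Var_{t-1}(W)&=\Var_{t-1}(R)-\sum_{i=1}^Nv_i\big(1-E_{t-1}[Z_i]\big).\label{eq:second}
\end{align}
\end{lemma}
\begin{proof}
Given $\mathcal F_{t-1}$, the policy is deterministic. Fix a possible record of its decisions and their outcomes in interval $t$, with $u_i$ transmissions to client $i$. This record occurs if and only if $G_i=u_i$ for each client whose packet it delivers, and $G_i>u_i$ for every other client. Each of these conditions involves only one $G_i$. Hence, given $\mathcal F_t$, the $R_i$ are independent. Moreover, $R_i=0$ if $Z_i=1$, and by memorylessness $R_i$ is geometric with parameter $p_i$ if $Z_i=0$. Therefore,
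\[
E_t[R_i]=\frac{1-Z_i}{p_i},\qquad \Var_t(R)=\sum_{i=1}^Nv_i(1-Z_i).
\]
Applying $E_{t-1}$ to the first equation gives (\ref{eq:first}). Summing that equation over $i$ shows that $E_t[R]$ is a constant minus $W$. So (\ref{eq:second}) is the law of total variance,
$\Var_{t-1}(R)=\Var_{t-1}(E_t[R])+E_{t-1}[\Var_t(R)]$.
\end{proof}

Suppose that a set $S$, chosen at the start of interval $t$, is given priority. Then $\sum_{i\in S}U_i=\min\{G_S,\tau\}$, and (\ref{eq:first}) yields
\begin{equation}
\sum_{i\in S}\frac{E_{t-1}[Z_i]}{p_i}=\tau-I_S.\label{eq:priority}
\end{equation}
In particular, $E_{t-1}[W]=\mu$ under any work-conserving policy. We can now compute the objective.

\begin{theorem}\label{theorem:constant}
Assume (\ref{eq:total}). Under any policy that satisfies (\ref{eq:mean}), the limit in (\ref{eq:objective}) exists almost surely and equals
\[
\sigma_*^2:=\Var(Q)-\sum_{i=1}^Nv_i(1-\bar X_i^*).
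\]
\end{theorem}
\begin{proof}
Under a work-conserving policy, we have $E_{t-1}[W]=\mu$ and $R=Q$, and $Q$ is independent of $\mathcal F_{t-1}$. So (\ref{eq:second}) reads
\begin{equation}
E_{t-1}[W^2]-\mu^2=\Var(Q)-\sum_{i=1}^Nv_i\big(1-E_{t-1}[Z_i]\big).\label{eq:key}
\end{equation}
Averaging over $t$ and using the strong law proves the claim.

For a policy that may idle, we check that the error in (\ref{eq:key}) averages to zero. Here $R=Q+J$, where $J:=\min\{G_{[N]},\tau\}-\sum_iU_i\in[0,\tau]$. Put $j_t:=E_{t-1}[J]$. Then $E_{t-1}[W]=\mu-j_t$ by (\ref{eq:first}), and $\Var_{t-1}(J)\leq\tau j_t$. By (\ref{eq:second}) and the Cauchy--Schwarz inequality, the two sides of (\ref{eq:key}) differ by at most
\begin{align*}
&\big|(\mu-j_t)^2-\mu^2\big|+\big|\Var_{t-1}(Q+J)-\Var(Q)\big|\\
&\qquad\leq 3\tau j_t+2\sqrt{\tau j_t\Var(Q)}.
\end{align*}
By the strong law, the time average of $j_t$ tends to $\mu-\sum_i\bar X_i^*/p_i=0$. By concavity, so does that of $\sqrt{j_t}$.
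\end{proof}

\section{The Online Scheduling Policy}\label{section:policy}

By Theorem~\ref{theorem:constant}, it remains to satisfy the constraints. In this section, we recall the MDVF policy and choose coordinates in which $\epsilon$ affects only the initial state.

The \emph{deficit} of client $i$ is $d_i(t):=(t\bar X_i^*-X_i(t))/p_i$, and the average deficit is $D(t):=\frac1N\sum_id_i(t)$. In every slot of interval $t+1$, the MDVF policy \cite{guo2019} serves a waiting client with the smallest value of $\epsilon/p_i-d_i(t)$. It idles only when no client is waiting. Define
\[
y_i(t):=d_i(t)-D(t)-\epsilon\Big(\frac1{p_i}-\frac1N\sum_{j=1}^N\frac1{p_j}\Big).
\]
Then $\sum_iy_i(t)=0$, and MDVF serves the clients in decreasing order of $y_i(t)$. Our estimates hold however ties are broken. With a fixed rule, such as the order of the indices, $\{y_i(t)\}$ and its translate $\{d_i(t)-D(t)\}$ are Markov processes.

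By (\ref{eq:total}), the increment $\xi_i:=y_i(t+1)-y_i(t)$ is
\begin{equation}
\xi_i=\frac{\bar X_i^*-Z_i(t+1)}{p_i}-\frac{\mu-W(t+1)}{N}.\label{eq:increment}
\end{equation}
Hence there is a constant $K\geq\delta$, independent of $t$ and $\epsilon$, such that $|\xi_i|\leq K$ for all $i$. We use the Lyapunov function
\[
V(t):=\sum_{i=1}^Ne^{\theta y_i(t)},\qquad\text{where }\theta:=\frac{\delta}{2NK^2}.
\]
The $y_i(t)$ sum to zero and each is at most $\theta^{-1}\log V(t)$. Therefore,
\begin{equation}
|y_i(t)|\leq\frac N\theta\log V(t).\label{eq:coercive}
\end{equation}

We call the process \emph{positive recurrent} if there is a bounded set of states such that the expected time of the next visit to it is finite from every state, and is bounded over states in the set. This is the property that the Foster--Lyapunov argument in \cite{guo2019} establishes. If all $p_i$ and $\bar X_i^*$ are rational, then the states lie on a translate of a lattice and the bounded set is finite. The chain then almost surely enters a closed class that is positive recurrent in the usual state-by-state sense. For general parameters, one cannot ask for returns to a single state. For example, if $p_1=p_2$ and $\bar X_1^*-\bar X_2^*$ is irrational, then $d_1(t)-d_2(t)$ never repeats a value.

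\section{Performance Analysis}\label{section:performance}

We now prove the three parts of the main result of \cite{guo2019}, in their original order. As there, $\cdot\,|\eta$ denotes the value of a quantity under policy $\eta$.

\begin{theorem}\label{theorem:stable}
Assume (\ref{eq:total}) and (\ref{eq:slack}), and let $\epsilon\geq0$. Under the MDVF policy, $E[V(t)]\leq\max\{V(0),2N\}$ for all $t$, and the process $\{d_i(t)-D(t)\}$ is positive recurrent in the sense of Section~\ref{section:policy}.
\end{theorem}
\begin{proof}
Condition on $\mathcal F_t$. Put $w_i:=e^{\theta y_i(t)}$, and label the clients so that $w_1\geq\dots\geq w_N$. Then $w_1\geq V(t)/N$, and $w_N\leq1$ because the $y_i(t)$ sum to zero.

Let $s_j:=\sum_{i\leq j}E_t[\xi_i]$, so that $s_N=0$. The last term of (\ref{eq:increment}) has conditional mean zero, since MDVF is work-conserving. If $w_j>w_{j+1}$, then $\{1,\dots,j\}$ is given priority in interval $t+1$, and (\ref{eq:priority}) and (\ref{eq:slack}) give $s_j\leq-\delta$. Summing by parts,
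\begin{align*}
\sum_{i=1}^Nw_iE_t[\xi_i]&=\sum_{j=1}^{N-1}(w_j-w_{j+1})s_j\\
&\leq-\delta(w_1-w_N)\leq-\delta\Big(\frac{V(t)}N-1\Big).
\end{align*}
Let $\gamma:=\theta^2K^2$, so that $0<\gamma\leq\frac14$ and $\theta\delta=2N\gamma$. Since $e^x\leq1+x+x^2$ for $|x|\leq1$, we obtain
\begin{align}
E_t[V(t+1)]&\leq V(t)+\theta\sum_{i=1}^Nw_iE_t[\xi_i]+\gamma V(t)\notag\\
&\leq(1-\gamma)V(t)+2N\gamma.\label{eq:drift}
\end{align}
The bound on $E[V(t)]$ follows by induction.

The set of states with $V\leq3N$ is bounded by (\ref{eq:coercive}). Outside it, (\ref{eq:drift}) shows that the drift of $V$ is at most $-\gamma N$. Start from any state, and let $H\geq1$ be the time of the next visit to this set. Then $V(t\wedge H)+\gamma N(t\wedge H)$, $t\geq1$, is a supermartingale. As $V\geq0$, this gives $E[H]\leq1+\max\{V(0),2N\}/(\gamma N)$.
\end{proof}

The bound on $E[V(t)]$ holds at every $t$, so we can verify the constraints without passing to a steady state.

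\begin{corollary}\label{corollary:feasible}
Assume (\ref{eq:total}) and (\ref{eq:slack}). For every $\epsilon\geq0$, the MDVF policy satisfies (\ref{eq:mean}) and (\ref{eq:variance}).
\end{corollary}
\begin{proof}
By Theorem~\ref{theorem:stable}, Markov's inequality, and the Borel--Cantelli lemma, almost surely $V(t)\leq t^2$ for all large $t$. By (\ref{eq:coercive}), it follows that $d_i(t)-D(t)=O(\log t)$. Also, $-ND(t)$ equals the martingale $M(t):=\sum_{s\leq t}(W(s)-\mu)$. Hence, almost surely,
\begin{equation}
X_i(t)-t\bar X_i^*=\frac{p_i}{N}M(t)+O(\log t).\label{eq:collapse}
\end{equation}
Dividing by $t$ and using the strong law gives (\ref{eq:mean}).

Theorem~\ref{theorem:constant} now shows that $\sigma_{TOT}^2$ is the constant $\sigma_*^2$. By the strong law, it is also the limiting time average of $\Var_{t-1}(W(t))=E_{t-1}[W(t)^2]-\mu^2$. Dividing (\ref{eq:collapse}) by $\sqrt t$ and using the central limit theorem gives (\ref{eq:variance}).
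\end{proof}

\begin{theorem}\label{theorem:optimal}
Assume (\ref{eq:total}) and (\ref{eq:slack}). For every $\epsilon\geq0$, the MDVF policy is an optimal solution of (\ref{eq:objective})--(\ref{eq:variance}). Moreover, for every policy $\eta$ that satisfies (\ref{eq:mean}),
\[
\sigma_{TOT}^2|\mathrm{MDVF}=\sigma_{TOT}^2|\eta=\sigma_*^2.
\]
\end{theorem}
\begin{proof}
MDVF is feasible by Corollary~\ref{corollary:feasible}, and Theorem~\ref{theorem:constant} applies to both MDVF and $\eta$.
\end{proof}

Theorem 3 of \cite{guo2019} states that $\sigma_{TOT}^2|\mathrm{MDVF}\leq\sigma_{TOT}^2|\omega+\beta/\epsilon$, where $\beta>0$ and $\omega$ is a stationary randomized policy that minimizes (\ref{eq:objective}) subject to (\ref{eq:mean}) alone. It follows by taking $\eta=\omega$.

\section{A Numerical Example}\label{section:example}

We illustrate the results on a system that can be solved by hand. Let $N=2$, $\tau=3$, $p_1=1$, and $p_2=\frac12$. Then $\mu=\frac52$, $v_1=0$, and $v_2=2$. Also, $Q=(G_2-2)^+$ has variance $\frac54$. Whenever $\bar X_1+2\bar X_2=\frac52$, Theorem~\ref{theorem:constant} gives
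\[
\sigma_{TOT}^2=\tfrac54-2(1-\bar X_2).
\]

If client 1 is always served first, then $W$ equals $3$ or $1$ with probabilities $\frac34$ and $\frac14$. So $\bar X_2=\frac34$ and $\Var(W)=\frac34$. If client 2 is always served first, then $W$ equals $3$, $2$, or $0$ with probabilities $\frac34$, $\frac18$, and $\frac18$. So $\bar X_2=\frac78$ and $\Var(W)=1$. Both cases agree with the formula.

The targets $(\bar X_1^*,\bar X_2^*)=(\frac78,\frac{13}{16})$ satisfy (\ref{eq:total}) and (\ref{eq:slack}) with $\delta=\frac18$. For these targets, MDVF attains $\sigma_{TOT}^2=\frac78$ at every $\epsilon\geq0$.

\section{Related Work}\label{section:related}

Hou, Borkar, and Kumar \cite{hou2009} introduced the interval model and debt-based scheduling. The geometric description of the channel and the first-moment relations (\ref{eq:first}) and (\ref{eq:priority}) are theirs. Hou \cite{hou2016} studied short-term performance when all links have equal quality. The problem, the policy, and the result reproved here are due to Guo and Hou \cite{guo2019}. We keep two steps of their analysis: the summation by parts over priority sets, and the splitting of each deficit into the average deficit and a small remainder. They continued this work in a journal article \cite{guo2021}, which we have not consulted. Our comparisons and theorem numbers refer to \cite{guo2019}.

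Theorem~\ref{theorem:constant} has close precedents. Singh, Hou, and Kumar \cite{singh2013} observed that the throughput of a client determines the asymptotic variance of the martingale that compares its attempts with its deliveries. For two unequal links and general $\tau$, they bounded the total fluctuation by adding separate contributions from the clients and the idle time. They studied debt fluctuations further in \cite{singh2014}. For a channel that is used in every slot, Wang and Hou \cite[Eq.~(10)]{wang2026} state the total variance $\sum_iv_i\bar X_i$ and attribute it to their earlier work. This is the case $\tau=1$ of Theorem~\ref{theorem:constant}. For general $\tau$, the deliveries are correlated with a random idle time, and Lemma~\ref{lemma:interval} accounts for this exactly. The use of unfinished work as a policy-independent quantity comes from the conservation laws of queueing theory \cite{kleinrock1965}. We apply it to a variance rather than a mean.

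Later studies of scheduling with targets on means and variances, for ON--OFF channels \cite{guo2022} and for multiple channels \cite{wang2026}, analyze deficit rules directly through quadratic Lyapunov functions. Their models do not have retransmissions within an interval. Exponential bounds from drift conditions go back to Hajek \cite{hajek1982}. In \cite{singh2013}, such bounds are combined with the Borel--Cantelli lemma, as in our Corollary~\ref{corollary:feasible}, for the cases $N=2$ and $\tau=1$. A sum of exponentials of centered loads is a standard potential in balanced allocation, and we borrow it from Peres, Talwar, and Wieder \cite{peres2010}.

\section{Conclusion}\label{section:conclusion}

We have shown that, when the mean delivery rates exhaust the capacity of the interval model, they determine the total variance of timely deliveries. The variance minimization problem of Guo and Hou is thus a feasibility problem. Under resource pooling, one drift inequality shows that their MDVF policy solves it exactly for every $\epsilon\geq0$. In particular, the case $\epsilon=0$, which serves the client with the largest deficit $d_i(t)$ first, is already optimal for this problem.

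\end{document}
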